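# THE PRICE OF RELABELING IN THE GENERALIZED RED REFINEMENT: EXACT CONTRACTION RATES AND A STABLE INCREMENTAL ORDERING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The generalized red refinement of a $d$-simplex depends on the labeling of its vertices, and the incremental method for piecewise linear relaxations changes this labeling after each refinement. We determine, for every $d\ge2$, the exact worst-case rate $\rho_d$ at which diameters decrease under arbitrary relabeling. The number $2\rho_3$ is the plastic number, $2\rho_4$ is the golden ratio, and $1-\rho_d$ is of order $2^{-d/2}$. The worst case is attained by labelings that the incremental method accepts. With such labelings, reducing all diameters by a factor of eight can take a number of steps that is doubly exponential in $d$. We also give an explicit labeling rule that suits the incremental method and keeps the rate $1/2$. It yields a continuous self-similar curve that fills a simplex, in every dimension $d\ge2$.

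## 1. Introduction

A mixed-integer nonlinear program (MINLP) can be solved through a sequence of piecewise linear relaxations on adaptively refined triangulations [3, 8]. This requires a refinement procedure that drives diameters to zero. If the relaxations are modeled by the incremental method, it also requires an ordering of the simplices in which the last vertex of each simplex is the first vertex of the next. Burlacu [2] studies both requirements for Freudenthal's red refinement [7], one after the other.

The two requirements interact. The red refinement uses the vertex labels $x_0,\dots,x_d$ to decide how a simplex is cut, and the construction of the ordering overwrites these labels. We therefore ask: *does the red refinement still converge if the vertices are relabeled between the steps, and how fast?*

Without relabeling, the procedure is well understood. It produces finitely many shapes [1, 6, 7]. After $l$ steps, diameters have shrunk by the factor $\min\{1,\lfloor (d+1)/2\rfloor 2^{-l}\}$, and Tinarrage [16] shows that this is sharp. (The factor $2^{-l}$ stated in [2, Lemma 3.3] accounts only for edges between consecutive labels and needs this correction for $d\geq3$.) For a single step and $d\ge3$, the sharp factor is $1$. This estimate therefore gives no contraction if the labels change after every step. For tetrahedra, a labeling amounts to the choice of an interior diagonal, and poor choices are known to degenerate the shapes [11, 17]. Parks, Tinarrage, and Williams [14] optimize vertex orders in higher dimensions. We are not aware of an earlier determination of the worst-case rate for any $d\ge3$.

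Our answer involves the unique positive number $\lambda_d$ that solves

$$\sum_{j=1}^{k}\lambda^{-j}=1\quad\text{if } d=2k,\qquad\qquad \sum_{j=2}^{k}\lambda^{-j}+\sum_{j=2}^{d}\lambda^{-j}=1\quad\text{if } d=2k+1. \tag{1}$$

Let $\rho_d:=\lambda_d/2$; see Table 1. We prove that, for every $d$-simplex $S$, the largest diameter that can remain after $l$ refinements with arbitrary labelings lies between $\frac12\rho_d^{\,l}\operatorname{diam}(S)$ and $2\rho_d^{\,l}\operatorname{diam}(S)$.

TABLE 1. The worst-case rates, rounded to three decimals.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\rho_d$ | 0.500 | 0.662 | 0.809 | 0.877 | 0.920 | 0.948 | 0.964 |

The rate is a joint spectral radius in the sense of Rota and Strang [15], and we follow the standard approach of finding an extremal norm. Our norms are built from Lovász extensions [12]. Their analysis uses the description of the sub-simplices by graphs that is due to De Loera, Sturmfels, and Thomas [4].

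Section 2 collects definitions and known facts, and Section 3 establishes the rate. In Section 4, we show that the incremental method permits both the worst rate and the rate $1/2$. Section 5 translates this into numbers of refinement steps and gives an optimization problem on which the difference appears. Section 6 concludes.

## 2. Preliminaries

Throughout, $d\ge2$ and $n:=d+1$. A *labeling* of a $d$-simplex $S$ is an enumeration $x_0,\dots,x_d$ of its vertices. Its *cyclic edges* are $\{x_0,x_1\},\dots,\{x_{d-1},x_d\},\{x_d,x_0\}$. Two labelings are *equivalent* if they have the same cyclic edges. We write $m_{ij}:=\frac12(x_i+x_j)$.

**Definition 2.1.** Let $\omega\in\{0,1\}^d$ be a word of *weight* $r$, i.e., with $r$ ones. Start from $(i_0,j_0)=(0,r)$. In step $t=1,\dots,d$, increase the first index by one if $\omega_t=1$ and the second index by one if $\omega_t=0$. The *child* $S^\omega$ is the simplex with the vertices
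$$v_t=m_{i_tj_t},\qquad t=0,\dots,d.$$
This enumeration is its *standard labeling*. The *graph* of the child has the nodes $0,\dots,d$ and the $n$ edges $\{i_t,j_t\}$. The *red refinement* replaces $S$ by its $2^d$ children.

This is Algorithm 3.1 of [2], with the permutations written as words. A *descendant of level $l$* is obtained by passing to a child $l$ times, where an arbitrary labeling may be chosen before each step.

An *odd sun* is a graph that consists of an odd cycle of length at least three and possibly further nodes, each joined by a single edge to a node of the cycle. We use the following known facts; see also [14, Section 2].

**Proposition 2.2** ([6, 7] for (a) and (b), [4] for (c))**.**

(a) *The children have equal volumes and form a face-to-face triangulation of $S$.*

(b) *Equivalent labelings produce the same set of children.*

(c) *The corner simplices $\frac12(x_i+S)$, $i=0,\dots,d$, are children. The graph of every other child is an odd sun.*

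We call these other children *inner*. We also need the converse of (c).

**Lemma 2.3.** *Every odd sun on the vertex set of $S$ is the graph of a child for a suitable labeling.*

*Proof.* Let $z_0,\dots,z_{2q}$ be the cycle, and let $\Lambda_i$ list the leaves attached to $z_i$. Label the vertices in the order
$$z_0,\Lambda_1,z_2,\Lambda_3,\dots,z_{2q},\ \Lambda_0,z_1,\Lambda_2,z_3,\dots,z_{2q-1},\Lambda_{2q}.$$
Start from the pair $(z_0,z_{2q})$. Move the second entry through $\Lambda_0$ to $z_1$, then the first entry through $\Lambda_1$ to $z_2$, and continue alternately. Finish by moving the second entry through $\Lambda_{2q}$. This is a sequence as in Definition 2.1, and its pairs are the edges of the sun. □

A *chain* from $z_0$ to $z_q$ is a sequence $z_0,T_1,z_1,\dots,T_q,z_q$ with distinct simplices $T_i$, in which $z_{i-1}$ and $z_i$ are distinct vertices of $T_i$. We say that $T_i$ *uses* the edge $\{z_{i-1},z_i\}$. The conditions (O1) and (O2) of the incremental method [2] ask for a chain through all simplices, where $T_i$ has the first label at $z_{i-1}$ and the last label at $z_i$.

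**Definition 2.4.** A red refinement of a labeled simplex $S$, together with new labelings of the children, is an *admissible step* if the children form a chain from $x_0$ to $x_d$ that enters each child at its first vertex and leaves it at its last vertex.

An admissible step preserves (O1) and (O2), because its chain can be substituted for $S$. This is the mechanism of [2, Theorem 4.3]. The standard labelings never give an admissible step. Indeed, all $d$ children of weight one start at $m_{01}$, while every child ends at some $m_{rd}\neq m_{01}$. Some relabeling is thus unavoidable.

If a simplex uses a cyclic edge of a given labeling, then an equivalent labeling starts at its entry and ends at its exit. We apply this observation repeatedly.

## 3. Convergence Result

We first record some properties of the numbers in (1). For a given $\lambda$, let
$$\beta_a:=\sum_{j=1}^a\lambda^{-j},\qquad\text{so that}\qquad \beta_0=0,\quad \lambda\beta_a=1+\beta_{a-1}. \tag{2}$$

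**Lemma 3.1.** *Let $k=\lfloor d/2\rfloor$ and $\lambda=\lambda_d$. Then $1\le\lambda<2$, and the following holds.*

(a) *If $d=2k$, then $2^{-k-1}\le1-\rho_d\le2^{-k}$.*

(b) *If $d=2k+1$, then $\eta:=1-\beta_k$ satisfies*
$$\lambda=2\beta_k-\eta\lambda^{-k},\qquad \eta=\frac1{1+\lambda^k(\lambda+1)}. \tag{3}$$
*Moreover, $\lambda_{2k+1}>\lambda_{2k}$ and $1-\rho_d\ge2^{-k-2}$.*

*Proof.* The left-hand sides in (1) decrease in $\lambda$. They are at least $1$ at $\lambda=1$ and less than $1$ at $\lambda=2$. We also use the identity $(\lambda-1)\beta_k=1-\lambda^{-k}$.

(a) Here $\beta_k=1$, so $1-\rho_d=\lambda^{-k}/2\ge2^{-k-1}$. Since $k\lambda^{-k}\le\beta_k=1$, Bernoulli's inequality gives $\rho_d^k\ge\frac12$. Hence $\lambda^{-k}/2\le2^{-k}$.

(b) Multiplying (1) by $\lambda$ and rearranging gives the first equation in (3). Combining it with $(\lambda-1)(1-\eta)=1-\lambda^{-k}$ gives $\eta(\lambda+1+\lambda^{-k})=\lambda^{-k}$, which is the second. Thus $\beta_k<1$, which means $\lambda>\lambda_{2k}$. Finally, $1-\rho_d=\eta(1+\lambda^{-k}/2)\ge1/(1+3\cdot2^k)\ge 2^{-k-2}$. □

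In both cases $\rho_d^k\to1$ as $k\to\infty$. The formulas in the proof therefore give $1-\rho_{2k}\sim2^{-k}/2$ and $1-\rho_{2k+1}\sim2^{-k}/3$.

We study a simplex through the values $y\in\mathbb R^n$ of a linear function at its vertices. On a child with graph $G$, these values are $\frac12L_Gy$, where
$$L_Gy:=(y_i+y_j)_{\{i,j\}\in E(G)}\in\mathbb R^n .$$
Let $y_{(0)}\le\dots\le y_{(d)}$ be the sorted entries of $y$. The *gaps* of $y$ are $g_a:=y_{(a)}-y_{(a-1)}$ for $a=1,\dots,d$. Their sum is $\operatorname{osc}(y):=y_{(d)}-y_{(0)}$.

A *profile* is a concave sequence $w=(w_0,\dots,w_n)$ with $w_0=w_n=0$ and maximum $1$. We set
$$N_w(y):=\sum_{a=1}^dw_ag_a=\sum_{a=0}^d(w_a-w_{a+1})\,y_{(a)}.$$
The coefficients $w_a-w_{a+1}$ are nondecreasing in $a$. By the rearrangement inequality, $N_w$ is a maximum of linear functions, so it is subadditive and positively homogeneous. It does not change if the entries of $y$ are permuted or shifted by a constant.

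Let $k=\lfloor d/2\rfloor$ and $\lambda=\lambda_d$. We define a set $W$ of sequences with $w_0=w_n=0$.

- If $d=2k$, then $W$ consists of the single sequence with $w_a=w_{n-a}=\beta_a$ for $1\le a\le k$.
- If $d=2k+1$, let $\alpha_a:=\beta_a-\eta\lambda^{-a}$. Then $W$ consists of the $2^k$ sequences with $w_{k+1}=1$ and $\{w_a,w_{n-a}\}=\{\alpha_a,\beta_a\}$ for $1\le a\le k$.

Let $N:=\max_{w\in W}N_w$. Since $W$ is closed under reversal, $N(-y)=N(y)$. For odd $d$, we have
$$N(y)=g_{k+1}+\sum_{a=1}^k(\alpha_ap_a+\beta_aq_a),\qquad p_a:=\min\{g_a,g_{n-a}\},\quad q_a:=\max\{g_a,g_{n-a}\}, \tag{4}$$
and (2) and (3) give
$$\lambda\alpha_1=\beta_k,\qquad \lambda\alpha_a=1+\alpha_{a-1}\quad(2\le a\le k),\qquad \alpha_k+\beta_k=\lambda. \tag{5}$$

**Lemma 3.2.** *Every $w\in W$ is a profile, and $\frac12\operatorname{osc}(y)\le N(y)\le\operatorname{osc}(y)$ for all $y$.*

*Proof.* For even $d$, the increments of $w$ are $\lambda^{-1},\dots,\lambda^{-k},0,-\lambda^{-k},\dots,-\lambda^{-1}$, and its maximum is $\beta_k=1$.

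Let $d$ be odd. All entries other than $w_{k+1}=1$ are at most $\beta_k<1$, so $w$ is concave at $k+1$. By symmetry, it remains to check the indices $a\le k$. For $a=k$, (3) gives
$$2w_k-w_{k-1}-w_{k+1}\ge2\alpha_k-\beta_{k-1}-1=\eta(\lambda-\lambda^{-k})\ge0.$$
For $1\le a<k$, we have
$$2w_a-w_{a-1}-w_{a+1}\ge2\alpha_a-\beta_{a-1}-\beta_{a+1}=\lambda^{-a}(1-\lambda^{-1}-2\eta).$$
In this case $k\ge2$, so $\lambda>\lambda_4>\frac32$ and $\eta<\frac16$. The last expression is therefore positive.

By concavity, the smallest of $w_1,\dots,w_d$ is $w_1$ or $w_d$. We have $\beta_1=1/\lambda>\frac12$ and, for odd $d$, $\alpha_1=\beta_k/(\alpha_k+\beta_k)>\frac12$. Thus $w_1,\dots,w_d\in[\frac12,1]$. □

The next lemma is the main estimate.

**Lemma 3.3.** *If $G$ is the graph of a child, then $N(L_Gy)\le\lambda_dN(y)$ for all $y\in\mathbb R^n$.*

*Proof.* For a corner child, $L_Gy$ is a shift of $y$, and the claim follows from $\lambda\ge1$. Let $G$ be an odd sun and fix $w\in W$. We renumber the nodes so that $y_0\le\dots\le y_d$. Let $\chi_a$ be the indicator vector of $\{a,\dots,d\}$. Up to a constant, $y=\sum_ag_a\chi_a$. Subadditivity gives
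$$N_w(L_Gy)\le\sum_{a=1}^dc_ag_a,\qquad c_a:=N_w(L_G\chi_a).$$

Let $s$ be the number of edges inside $\{0,\dots,a-1\}$, and let $n-t$ be the number of edges inside $\{a,\dots,d\}$. The vector $L_G\chi_a$ has $s$ entries $0$ and $n-t$ entries $2$, and its other entries are $1$. Hence $c_a=w_s+w_t$.

Every edge of $G$ meets the cycle. If one of the two node sets contains the cycle, then the other contains no edge, and $c_a\le1$. Otherwise both sets induce forests, so $s\le a-1$ and $t\ge a+1$. The profile increases up to its middle and decreases afterward. In either case, we conclude that
$$c_a\le1+w_{a-1},\qquad c_{n-a}\le1+w_{n-a+1}\qquad(1\le a\le k). \tag{6}$$
For even $d$, both right-hand sides equal $\lambda\beta_a$, and the proof is complete.

Let $d$ be odd. The same case distinction gives $c_{k+1}\le\max\{1,w_k+w_{k+2}\}=\lambda$. For $2\le a\le k$, it follows from (2), (5), and (6) that
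$$c_ag_a+c_{n-a}g_{n-a}\le(1+\alpha_{a-1})p_a+(1+\beta_{a-1})q_a=\lambda(\alpha_ap_a+\beta_aq_a).$$

The two outer gaps have to be treated together. We write
$$g_1\chi_1+g_d\chi_d=p_1z+(q_1-p_1)\chi,\qquad z:=(0,1,\dots,1,2),$$
with a suitable $\chi\in\{\chi_1,\chi_d\}$. By (6), $N_w(L_G\chi)\le1$. The entries of $L_Gz$ lie in $\{1,2,3\}$. If $s$ of them equal $1$ and $s'$ of them equal $3$, then $N_w(L_Gz)=w_s+w_{n-s'}$.

Suppose that $s=s'=k+1$. Then each of the $n$ edges has exactly one end in $\{0,d\}$, so $G$ is bipartite. This contradicts the odd cycle. Hence one of the indices $s$ and $n-s'$ differs from $k+1$, and $N_w(L_Gz)\le1+\beta_k$. The two outer gaps thus contribute at most
$$(1+\beta_k)p_1+(q_1-p_1)=\lambda(\alpha_1p_1+\beta_1q_1).$$
Summing all contributions and using (4) gives $N_w(L_Gy)\le\lambda N(y)$. □

We turn to slowly shrinking children. Let $u_0,\dots,u_d$ be the vertices of $S$, sorted so that their values satisfy $y_0\le\dots\le y_d$. The *swapped labeling* is
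$$(x_0,\dots,x_d)=(u_d,u_1,\dots,u_{d-1},u_0).$$
For $1\le r\le d-1$, let $F_r$ be the inner child with the word $0^{d-r}1^r$ under this labeling, and let $G_r$ be its graph.

**Lemma 3.4.** *Let $1\le k\le r\le d-k$. Define $\beta_a$ with $\lambda=\lambda_{2k}$, and let $w_a:=\beta_{\min\{a,n-a,k\}}$. Then $\frac12\operatorname{osc}\le N_w\le\operatorname{osc}$ and*
$$N_w(L_{G_r}y)\ge\lambda_{2k}N_w(y).$$

*Proof.* The first claim follows from $\beta_1>\frac12$ and $\beta_k=1$. In increasing order, the entries of $L_{G_r}y$ are
$$y_0+y_1,\ \dots,\ y_0+y_r,\quad y_0+y_d,\quad y_r+y_d,\ \dots,\ y_{d-1}+y_d.$$
Its gaps are therefore
$$g_2,\dots,g_r,\quad \sum_{a>r}g_a,\quad \sum_{a\le r}g_a,\quad g_{r+1},\dots,g_{d-1}.$$
Since $w_r=w_{r+1}=1$, we obtain
$$N_w(L_{G_r}y)=\sum_{a\le r}(1+w_{a-1})g_a+\sum_{a>r}(1+w_{a+1})g_a.$$
If $w_a=\beta_j$, then $w_{a\pm1}\ge\beta_{j-1}$. By (2), the coefficient of $g_a$ is at least $\lambda w_a$. □

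**Lemma 3.5.** *For every $y\in\mathbb R^n$, there is an odd sun $G$ with $N(L_Gy)=\lambda_dN(y)$.*

*Proof.* For $d=2k$, this follows from Lemma 3.4 with $r=k$ and from Lemma 3.3.

Let $d=2k+1$. After replacing $y$ by $-y$ if necessary and renumbering, we have $y_0\le\dots\le y_d$ and $g_1\le g_d$. Let $G$ have the edges
$$\{0,1\},\dots,\{0,k\},\quad\{1,k+1\},\quad\{k,d\},\dots,\{d-1,d\}.$$
This is an odd sun. Its cycle is $1,2,3$ for $k=1$ and $0,1,k+1,d,k$ for $k\ge2$. The sums $y_i+y_j$ are nondecreasing along the displayed list. We mark the quantities in (4) that belong to $L_Gy$ by primes and read off
$$p'_a=p_{a+1},\quad q'_a=q_{a+1}\quad(a<k),\qquad p'_k=g_{k+1},\qquad q'_k=g_{k+1}+p_1,$$
$$g'_{k+1}=q_1+\sum_{a=2}^k(p_a+q_a).$$
Consequently,
$$N(L_Gy)=(\alpha_k+\beta_k)g_{k+1}+\beta_kp_1+q_1+\sum_{a=2}^k\big((1+\alpha_{a-1})p_a+(1+\beta_{a-1})q_a\big).$$
By (2) and (5), this equals $\lambda N(y)$. □

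**Theorem 3.6.** *Let $S$ be a $d$-simplex with $d\ge2$.*

(a) *For all choices of labelings, every descendant $T$ of level $l$ satisfies*
$$\operatorname{diam}(T)\le2\rho_d^{\,l}\operatorname{diam}(S).$$

(b) *There is a sequence $S=T_0,T_1,T_2,\dots$, in which $T_{l+1}$ is an inner child of $T_l$ for a suitable labeling of $T_l$, such that*
$$\operatorname{diam}(T_l)\ge\tfrac12\rho_d^{\,l}\operatorname{diam}(S)\qquad\text{for all } l.$$

*Proof.* For a unit vector $u$, let $y_u(T)$ be the vector of the values $u^\top x$ at the vertices $x$ of $T$. Then $\operatorname{diam}(T)=\max_u\operatorname{osc}(y_u(T))$. Lemmas 3.2 and 3.3 give
$$\operatorname{osc}(y_u(T))\le2N(y_u(T))\le2\rho_d^{\,l}N(y_u(S))\le2\rho_d^{\,l}\operatorname{diam}(S),$$
which proves (a).

For (b), let $u$ be parallel to a longest edge of $S$. By Lemmas 2.3 and 3.5, we can choose the $T_l$ successively such that $N(y_u(T_l))=\rho_d^{\,l}N(y_u(S))$. Lemma 3.2 completes the proof. □

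Since $\operatorname{vol}(T)=2^{-dl}\operatorname{vol}(S)$, the theorem also gives the exact speed of degeneration. In the worst case, the ratio $\operatorname{diam}^d/\operatorname{vol}$ grows like $\lambda_d^{dl}$, up to factors that depend only on $d$.

A refinement procedure is *$\delta$-precise* [3] if every infinite sequence of refinement steps, started from a finite triangulation, refines some simplex of diameter less than $\delta$.

**Corollary 3.7.** *The red refinement with arbitrary relabeling is $\delta$-precise for every $\delta>0$.*

*Proof.* By Theorem 3.6(a), the simplices of diameter at least $\delta$ have bounded level. Only finitely many of them can arise. □

Hence the termination result [2, Corollary 3.6] remains valid, whichever labels the incremental method assigns.

## 4. Incremental Method for Relabeled Red Refinements

We first show that admissibility does not exclude the worst case. The proof inserts simplices into a chain one at a time. Local constructions of such chains for face-to-face triangulations go back to [5, 8, 13]. Here we also have to control which edges are used.

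**Lemma 4.1.** *Let $d\ge3$, and let $\mathcal P$ be a set of inner children of a labeled simplex $S$. Suppose that their union is convex and that each of them shares a facet with a child outside $\mathcal P$. Prescribe a labeling for each member of $\mathcal P$. Then there is an admissible step that gives each member a labeling equivalent to the prescribed one.*

*Proof.* Suppose that a child $Q$ uses the edge $\{u,v\}$ in a chain, and that a labeled child $T$ outside the chain shares a facet with $Q$. We insert $T$ such that it uses a cyclic edge, while only the edge used by $Q$ changes.

Only one vertex of $Q$ is not a vertex of $T$. Reading the chain backward if necessary, we may assume that $u$ is a vertex of $T$. Let $t$ be the vertex of $T$ that is not in $Q$. If $u$ has a cyclic neighbor $z\notin\{v,t\}$ in $T$, we replace $u,Q,v$ by $u,T,z,Q,v$. Otherwise the cyclic neighbors of $u$ are $v$ and $t$. Since $n\ge4$, the second cyclic neighbor $z$ of $v$ is neither $u$ nor $t$. We then replace $u,Q,v$ by $u,Q,z,T,v$.

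We start with the chain of the corner children through the points $x_0,m_{01},m_{12},\dots,m_{d-1,d},x_d$. Let $T\notin\mathcal P$ be a child. An interior point of $T$ lies in an open half-space that misses the compact convex set $\bigcup\mathcal P$. This half-space contains a vertex of $S$, and hence interior points of a corner child. A generic segment in the half-space connects the interiors of these two children and passes from child to child through facets. Thus $T$ is connected to a corner child by facet-adjacent children outside $\mathcal P$.

It follows that all children outside $\mathcal P$ can be inserted, with arbitrary labelings. We then insert each member of $\mathcal P$ next to a neighbor outside $\mathcal P$. The cyclic edges used by members of $\mathcal P$ are never changed afterward. □

**Theorem 4.2.** *Let $d\ge3$. For a suitable initial labeling of $S$, the sequence in Theorem 3.6(b) can be produced by admissible steps only.*

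*Proof.* Suppose that the labeling of $T_l$ is equivalent to the one required in Theorem 3.6(b). By Proposition 2.2(b), $T_{l+1}$ is one of its children. We apply Lemma 4.1 with $\mathcal P=\{T_{l+1}\}$ and the labeling required for $T_{l+1}$, and continue by induction. □

The slowdown can be avoided by a fixed combinatorial rule.

**Theorem 4.3.** *For every $d\ge2$, there is an explicit admissible step in which each child receives a labeling equivalent to its standard one. If this step is used throughout, then the descendants of $S$ are the same simplices as under the standard labelings. In particular, every descendant $T$ of level $l$ satisfies*
$$\operatorname{diam}(T)\le\lfloor(d+1)/2\rfloor\,2^{-l}\operatorname{diam}(S). \tag{7}$$

*Proof.* Let $a_r:=m_{0r}$ and $b_r:=m_{rd}$, so that $a_0=x_0$, $a_d=b_0$, and $b_d=x_d$. In its standard labeling, a child of weight $r$ has the cyclic edge $\{a_r,b_r\}$. It also has the cyclic edge $\{a_r,a_{r+1}\}$ if its word starts with $0$, and the cyclic edge $\{b_{r-1},b_r\}$ if its word ends with $1$. We build a chain of cyclic edges in three stages.

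1. Go from $a_0$ to $a_d$ with the word $0^d$. For $r=d-1,\dots,1$, go from $a_{r+1}$ to $a_r$ with $0^{d-r}1^r$. Go from $a_1$ to $b_1$ with $10^{d-1}$. For $r=2,\dots,d$, go from $b_{r-1}$ to $b_r$ with $10^{d-r}1^{r-1}$.

2. For each $r\in\{1,\dots,d-2\}$ with $\binom{d-1}{r}$ even, take the words $01^r0^{d-r-1}$ and $1^{r+1}0^{d-r-1}$. Both children have the cyclic edge $\{a_{r+1},m_{1,r+1}\}$. Insert them at $a_{r+1}$ as a trip along this edge and back.

3. For $r=1,\dots,d-1$, split the unused words of weight $r$ into pairs. Insert each pair at $a_r$ as a trip to $b_r$ and back.

Stage 1 leads from $x_0$ to $x_d$ and visits every $a_r$. It uses the words of weights $0$ and $d$ and two words of every other weight. Among these, only $0^d$ and $10^{d-1}$ end with $0$. The words of Stage 2 are distinct, end with $0$, and differ from these two. Thus no word is used twice.

For $0\le r\le d-1$, let $\tau_r=1$ if $\binom{d-1}r$ is even and $\tau_r=0$ otherwise. Note that $\tau_0=\tau_{d-1}=0$. The number of words of weight $r$ left for Stage 3 is
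$$\binom dr-2-\tau_r-\tau_{r-1}\equiv\binom dr-\binom{d-1}r-\binom{d-1}{r-1}=0\pmod 2.$$
The pairing is therefore possible, and we obtain the desired admissible step.

Let $f_0:=x_0-x_d$ and $f_t:=x_t-x_{t-1}$ for $t=1,\dots,d$ be the cyclic edge vectors of $S$. Up to scaling, their only linear relation is $\sum_tf_t=0$. The cyclic edge vectors of a child in its standard labeling are a permutation of $f_0/2,\dots,f_d/2$. Every other edge vector of the child is a sum of between $2$ and $d-1$ of these vectors, and so is parallel to no $f_t$. The standard cyclic edges of a child are thus exactly its edges that are parallel to cyclic edges of $S$.

Together with Proposition 2.2(b), this shows that equivalent labelings yield the same children with equivalent standard labelings. By induction, all descendants agree.

The bound (7) is now that of [16], and we repeat the short argument. An edge vector of $T$ has the form $\pm2^{-l}\sum_{t\in I}f_t$. The set $I$ consists of at most $\lfloor n/2\rfloor$ cyclic intervals, and the sum over each interval is an edge vector of $S$. □

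The two simplex traversals that Haverkort [9] defines for general $d$ are discontinuous. Theorem 4.3 provides a continuous one.

**Corollary 4.4.** *Let $d\geq2$, and let $S\subset\mathbb R^{n}$ be a $d$-simplex with the cyclic edge vectors $f_t=e_t-\frac1n(1,\dots,1)^\top$. There are similarities $\Phi_1,\dots,\Phi_{2^d}$ of ratio $\frac12$ that map $S$ onto its children, and a continuous surjection $\gamma\colon[0,1]\to S$, such that*
$$\gamma\big((i-1+\theta)2^{-d}\big)=\Phi_i(\gamma(\theta))\qquad\text{for all } \theta\in[0,1] \text{ and all } i. \tag{8}$$

*Proof.* Let $\Phi_i$ be the label-preserving affine map from $S$ onto the $i$-th child of the chain. Its linear part maps $f_t$ to $\sigma f_{\pi(t)}/2$, for a permutation $\pi$ and a common sign $\sigma$. Permuting the $f_t$ is an isometry, so $\Phi_i$ is a similarity.

The rest is Hutchinson's construction [10]. By the chain property, (8) defines a contraction on the complete metric space of continuous paths in $S$ from $x_0$ to $x_d$. Let $\gamma$ be its fixed point. The image of $\gamma$ is compact and meets every descendant, so it equals $S$. □

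## 5. Number of Refinement Steps

We now compare the work caused by different labelings. Let $s\ge2$ be an integer. Starting from $S$, we refine a simplex whenever its diameter exceeds $2^{-s}\operatorname{diam}(S)$. Let $R$ be the total number of refinement steps.

**Theorem 5.1.** *Let $S$ be a $d$-simplex with $d\ge3$.*

(a) *For all labelings, $\log_2R\le d\,(s+1)\,2^{d/2+2}$.*

(b) *For a suitable initial labeling and suitable admissible steps, $\log_2R\ge(s-2)\,2^{d/2-2}$.*

(c) *With the step of Theorem 4.3, $\log_2R\le d\,(s+\log_2d)$.*

*Proof.* If no simplex of level $L$ is refined, then $R\le2^{dL}$. By Lemma 3.1 and Theorem 3.6(a), this holds for $L=(s+1)2^{\lfloor d/2\rfloor+2}$, which proves (a). For (c), we use (7) with $L=s+\lceil\log_2\lfloor n/2\rfloor\rceil\le s+\log_2d$.

For (b), let $k=\lfloor(d-1)/2\rfloor$. Fix a linear function whose gradient is a unit vector parallel to a longest edge of $S$. We mark $S$. Recursively, we give every marked simplex a labeling equivalent to the swapped one and mark its two children $F_k$ and $F_{k+1}$.

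We check that Lemma 4.1 permits this with admissible steps. The children $F_k$ and $F_{k+1}$ share a facet, and their remaining vertices are $m_{0k}$ and $m_{k+1,d}$. Since
$$m_{0k}+m_{k+1,d}=m_{0,k+1}+m_{kd},$$
the segment between these two vertices meets the common facet. Hence $F_k\cup F_{k+1}$ is convex. Replacing the factor $01$ in the word of either child by $10$ gives a facet neighbor outside this pair.

There are $2^l$ marked simplices of level $l$. Lemma 3.4 applies to both $r=k$ and $r=k+1$, so each of them has diameter at least $\frac12\rho_{2k}^{\,l}\operatorname{diam}(S)$. Lemma 3.1(a) and Bernoulli's inequality give $\rho_{2k}^{\,2^{k-1}}\ge\frac12$. For $l=(s-2)2^{k-1}$, the marked diameters are thus at least $2^{1-s}\operatorname{diam}(S)$. All these simplices are created and refined, so $R\ge2^l$. Finally, $k-1\ge d/2-2$. □

For $s=3$, the count in (b) is already doubly exponential in $d$. The same effect occurs within the adaptive method of [3], which refines only where the current optimal solution lies.

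**Example 5.2.** Let $d\ge5$ and $k=\lfloor(d-1)/2\rfloor$. We minimize $y$ subject to $y=f(\xi)$ and $\xi\in[-1,1]^d$, where $f(\xi)=(\xi_1-\frac18)^2$ is treated as a function of $d$ variables. On a simplex $T$, we use the relaxation
$$\phi_T(\xi)-e_T\le y\le\phi_T(\xi),$$
where $\phi_T$ interpolates $f$ at the vertices and $e_T=\max_T(\phi_T-f)$. If the range of $\xi_1$ on $T$ has length $h$, then $e_T=h^2/4$. Each iteration solves the relaxation and refines the simplex selected by the solution, until $|f(\xi)-y|\le\frac15$.

We start from the $d!$ simplices spanned by the monotone edge paths of the cube from $(-1,\dots,-1)$ to $(1,\dots,1)$. They form a chain that alternates between these two corners.

First, label each simplex along its path, in the direction required by the chain, and use Theorem 4.3. On level $l$, we have $h=2^{1-l}$ and $e_T=4^{-l}$. No simplex of level two is refined, so there are at most $d!\,(2^d+1)$ refinement steps.

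Second, let $S$ be an initial simplex with exactly $k+1$ vertices in the facet $\xi_1=-1$. We can choose its swapped labeling to start and end at the two corners above. We use the marked simplices from the proof of Theorem 5.1(b), now for the linear function $\xi_1$. On $S$, the function $N_w$ of Lemma 3.4 has the value $2$. A marked simplex of level $l\le2^{k-2}$ therefore has
$$h\ge2(1-2^{-k})^l\ge\tfrac32,\qquad e_T\ge\tfrac9{16}.$$

For $l\ge1$, the value of $\xi_1$ at one of its vertices is the center of the range of $\xi_1$ on its parent. At this vertex, $|\xi_1|\le\frac14$ and $f\le\frac9{64}$, so the relaxation allows $y\le-\frac{27}{64}$. On $S$ itself, it allows $y=\frac{49}{64}-1=-\frac{15}{64}$. Since $f\ge0$, the method cannot stop while one of these marked simplices is present. It needs at least $2^{2^{k-2}}$ refinement steps, although all its triangulations satisfy (O1) and (O2).

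## 6. Conclusion

The generalized red refinement converges under every relabeling of the vertices, and its exact worst-case rate is $\lambda_d/2$ with $\lambda_d$ from (1). The ordering conditions of the incremental method do not protect against this worst case. The rule of Theorem 4.3 does, and it lets a single labeling serve both the refinement and the incremental model.

Our lower bounds concern unfavorable labelings and make no claim about a particular implementation. Two questions remain open: whether the factor $d$ between the bounds in Theorem 5.1(a) and (b) can be removed, and which rate results from random labelings.
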